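# The hard/easy transition of noisy local search on planted constraint satisfaction problems with growing domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** At large constraint density $r$ the energy landscape of the planted RB model looks like a single valley, and the instances have been regarded as easy for local search. We prove that, for every sufficiently large constant $r$, min-conflicts with a fixed positive random walk probability needs exponential time from a random start. We then let $r$ grow and locate the hard/easy transition. This part concerns the version of the model with independently chosen tuples (model RD), and heat-bath search with random walk whose inverse temperature follows any preset schedule within a constant factor of $r^{-1/2}$. Let there be $n$ variables, constraints of arity $k$, and domain size $d=n^\alpha$ with $\alpha<1$. For $r=n^\rho$ with $0<\rho<(2k-2)\alpha$, the search takes $\exp(\Theta(n^{1-\rho/(2k-2)}\ln n))$ steps to reach a constant overlap with the planted solution. Once $r$ exceeds a constant times $d^{2k-2}$, it takes $O(n)$ steps. Counting allowed tuples already solves the instances at density of order $d^{k-1}$.

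**Keywords:** constraint satisfaction problem, planted solution, local search, phase transition, problem hardness.

## I. Introduction

Random constraint satisfaction problems (CSPs) are the usual setting for relating the shape of an energy landscape to the cost of searching it [1]. The RB model [2] and its variant RD [3] have domains that grow with the number of variables. Planting a solution in them gives widely used satisfiable benchmarks [4]. Such benchmarks matter most for local search, which cannot report that an instance has no solution.

Xu and Zhang [5] studied the phase diagram of the planted RB model. They showed that at large density the energy of an assignment is approximately a monotone function of its distance to the planted solution. They observed an easy/hard/easy pattern for min-conflicts with random walk (WMCH) [6,7], attributed the second easy phase to this single valley, and left the hard/easy transition open.

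In this paper we show that the valley does not make the problem easy. Its slope beats the random fluctuations of the energy only when the overlap with the planted solution is at least of order $x_*=r^{-1/(2k-2)}$, whereas a random start has overlap $1/d$. This suggests a transition at $r\approx d^{2k-2}$. We prove that this is the transition for heat-bath search with random walk on model RD, at inverse temperatures of order $r^{-1/2}$. For WMCH on model RB itself, we prove an exponential lower bound at every large constant density.

Gaps between local dynamics and other algorithms are known for planted cliques [8,9] and tensor PCA [10], and are predicted for planted coloring [11]. The proofs rest largely on bottlenecks of a Gibbs measure, and treating a natural starting point takes extra work [9]. For random walk algorithms on SAT, exponential lower bounds appear in [12,13], and [14] finds a transition for pure descent on planted SAT. The lower bounds of [3] for planted RB concern tree-like resolution. We know of no earlier superpolynomial lower bound for these searches on the over-constrained planted model.

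Our search is not reversible, and it runs long enough to read every tuple many times. So we can use neither a Gibbs measure nor fresh randomness of the instance. Instead we prove that the search forgets its past, uniformly over starting points. To pay for a union bound over starting points we consider many independent runs from the same point, as in multi-instance arguments against algorithms with advice [15]. Harris's inequality [16] limits what one run reveals about the next. The outcome is a spread property of the kind used in [17].

"With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$. Sec. II gives the definitions and results, and Sec. III lists properties of typical instances. Secs. IV and V prove the forgetting. Sec. VI treats the hard phase, and Sec. VII treats the easy phase and gives the phase diagram. The routine estimates are in the appendices.

## II. Definitions of the planted model and the search

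Fix $k\ge2$, $\alpha>0$ and $0<p<1$. Put $q=1-p$, $d=\lceil n^\alpha\rceil$, $m=\lceil rn\ln n\rceil$ and $\Delta=km/n$. The density $r$ may depend on $n$. An instance is generated in three steps.

1. Choose a planted solution $S\in[d]^n$ uniformly.
2. Choose $m$ constraints independently, each on a uniform set of $k$ variables.
3. In **model RB**, each constraint allows a uniform set of $\lfloor qd^k\rfloor$ tuples containing the tuple of $S$. In **model RD**, it allows the tuple of $S$, and every other tuple independently with probability $q$.

The energy $H(\sigma)$ is the number of constraints violated by $\sigma$. Let $Q(\sigma)=\{i:\sigma_i=S_i\}$. The *overlap* of $\sigma$ is $|Q(\sigma)|/n$.

Fix $0<\varepsilon<1$. The search starts from a uniform assignment, and its step $s$ is as follows.

1. Choose a variable uniformly, either among all variables (*plain* search) or among those in violated constraints (*focused* search).
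2. With probability $\varepsilon$, give it a uniform value (a *walk* step).
3. Otherwise give it a value with probability proportional to $e^{-\beta_sH}$ (a *heat-bath* step), where
$$\beta_s=b_s\sqrt{\frac{2\ln d}{pq\Delta}} .$$

The sequence $(b_s)$ is chosen in advance and need not be monotone. The square root is of order $r^{-1/2}$, the scale at which the best values of a variable compete. For $b_s=\infty$ a uniform value of least energy is chosen. The focused search with $b_s=\infty$ is WMCH.

Walk steps keep disturbing even a good assignment, so we measure success by the first step $\tau$ at which the overlap reaches $(1-\varepsilon)/4$. Recall that $x_*=r^{-1/(2k-2)}$.

**Theorem 1.** *Fix also $\bar b\ge1$ and $0<\gamma<1$. There are $c,C,r_0>0$ such that the following holds on model RD, for plain or focused search with $1/\bar b\le b_s\le\bar b$.*

*(a) If*
$$r_0\le r\le\min(n,d)^{(2k-2)(1-\gamma)},\tag{1}$$
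*then w.h.p.*
$$c\,x_*n\ln r\le\ln\tau\le C\,x_*n\ln n .$$
*More precisely, put $T=\exp(c\,x_*n\ln r)$. W.h.p. the instance is such that, with probability at least $1-1/T$, the first $T$ assignments have overlap at most $x_*$ and include no solution. This lower bound needs only $0\le b_s\le\bar b$.*

*(b) If $\alpha<1$ and $r\ge Cd^{2k-2}$, then w.h.p. $\tau\le Cn$.*

*In both cases, min-conflicts without walk steps, started at step $\tau$, w.h.p. finds $S$ within $2n\ln n$ steps.*

**Theorem 2.** *There is $r_0$ such that for every constant $r\ge r_0$ there is $c>0$ with the following property. On model RB, and on model RD, w.h.p. WMCH finds no solution in its first $e^{cn}$ steps.*

## III. Fields and typical instances

In this section we introduce the notation for the lower bound. Until Sec. VII we assume (1), and the model is RD unless stated otherwise.

A *literal* is a pair $(i,v)$ of a variable and a value. An *entry* $z$ is a constraint together with a tuple, so it contains $k$ literals. Draw independent bits $X_z$ of mean $q$ for all entries. An entry is allowed if $X_z=1$ or if it is planted. Put
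$$\Lambda=\sqrt{2pq\Delta\ln d},\qquad W_z=(X_z-q)/\Lambda .$$

For a set $B$ of variables, let $\deg_B(i)$ count the constraints $e\ni i$ with $e\setminus i\subseteq B$. Given values on $B$, let $g^B_{i,v}$ be the sum of $W_z$ over these constraints, where $z$ is given by $v$ and the values on $B$. For a full assignment write $g_{i,v}=g^{[n]}_{i,v}$.

The *field* $h_{i,v}$ is the same sum with $X_z$ replaced by $1$ on planted entries. A heat-bath step chooses $v$ with probability proportional to $d^{2bh_{i,v}}$. Moreover
$$h_{i,v}=g_{i,v}\quad(v\ne S_i),\qquad h_{i,S_i}\le g_{i,S_i}+\deg_{Q(\sigma)}(i)/\Lambda .\tag{2}$$

**Constants.** Put
$$f=\tfrac12(\varepsilon/8)^{k-1},\quad c_0=f/20,\quad\theta_1=\min(\gamma/400,\,c_0/8),\quad\theta_2=\theta_1pq/(20\bar b).$$
Let $x_0$ be the largest power of two with $x_0\le x_*$ and $10\Delta x_0^{k-1}\le\theta_1\Lambda$. Then $x_0$ is of the order of $x_*$, so
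$$1/r\le Cx_0^2,\qquad x_0\ge c\min(n,d)^{\gamma-1}.$$

We choose five more constants in this order: a large integer $M$, a large $C_*$, a small power of two $a_0$, a small $\theta$, and a large $r_0$. We put $\delta=a_0^{1.1}$. In Secs. III–V the positive constants $c,C,c_1,c_2,c_3$ do not depend on these five. Throughout, $n$ is large.

**Sums of entries.** Let $\psi(x)=\log_d\mathbb E\,d^{2xW_z}$. Its second derivative is $4\ln d$ times a tilted variance, and a bounded tilt changes the odds of $X_z$ by a factor $1+O(r^{-1/2})$. Hence $0\le\psi''\le1/(2pq\Delta)$ everywhere, and
$$\psi(x)\le(1+\theta)x^2/\Delta,\qquad\psi'(x)\le2(1+\theta)x/\Delta\qquad(0\le x\le2).\tag{3}$$
Consider $j$ sums, each with at most $\lambda\Delta$ terms $\pm W_z$, in which no entry occurs more than $k$ times altogether. Hoeffding's inequality, applied to their total, gives for $\xi>0$
$$\mathbb P(\text{all }j\text{ sums are at least }\xi)\le d^{-c\xi^2j/\lambda}.\tag{4}$$

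**Repeated runs.** We use the following observation three times. Suppose that on some instance an event $E$ has probability at least $\pi$. Suppose also that, whatever the earlier runs did, a new run fails to be "fresh" with probability at most $\pi/2$. Then $K$ independent runs are all fresh and in $E$ with probability at least $(\pi/2)^K$. If this forces an event whose probability over both the bits and the runs is at most $\phi$, then
$$\mathbb P(\text{such an instance})\le\phi\,(2/\pi)^K.\tag{5}$$

The next three lemmas are proved in Appendix A.

**Lemma 1.** *W.h.p. the following hold. Parts (a) and (b) need only $r\ge r_0$.*

*(a) All degrees lie within $(1\pm\theta/20)\Delta$.*

*(b) If $|B|\ge\max(x_*n,\ln n)$, all but $C(n-|B|)/\sqrt r$ variables have $\deg_B(i)\ge\frac12\Delta(|B|/n)^{k-1}$.*

*(c) If $|B|\le yn$ and $\lambda\ge\max(10\Delta y^{k-1},C\ln n)$, all but $Cyn\ln n/\lambda$ variables have $\deg_B(i)\le\lambda$.*

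*(d) If integers $0\le w_j\le w_{\max}\le n$ have average at most $\lambda$, all but $Cw_{\max}n/(\lambda r)$ variables have $\sum_{e\ni i}\sum_{j\in e\setminus i}w_j\le10k\lambda\Delta$.*

From now on we fix $S$ and scopes satisfying Lemma 1. A *history* is a sequence of partial assignments that starts from the empty one and sets, changes or erases one variable at a time.

**Lemma 2.** *The following hold on an event $\mathcal G$ of probability $1-o(1)$.*

*(a) In every assignment of overlap at most $1/40$, at most $Cn/r$ variables lie in no violated constraint. This also holds in model RB.*

*(b) Let $x_0\le y\le c$. For every history of length at most $yn$, all but $Cy^{3/2}n$ variables satisfy $|g^B_{i,v}|\le\theta_1$ for all $v$ throughout the history. Here $B$ is the current domain.*

*(c) Fix finitely many constants $y$ with $x_0\le y\le c$. Let $N$ be any set of variables, and let $A$ be any set of $\lceil yn\rceil$ literals at distinct variables. For uniform values on $N$,*
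$$\mathbb P(g^N_\ell\ge c_0/2\text{ for all }\ell\in A)\le d^{-c_2|A|}.$$

For a heat-bath step put $u=\min(b,1)$. Call the step *$\vartheta$-rich* if at least $d^{1-u^2-\vartheta}$ values have field at least $u-\vartheta$, and *$\vartheta$-poor* otherwise. At a rich step,
$$\mathbb P(v\text{ is chosen})\le d^{\,2uh_{i,v}-1-u^2+3\vartheta}.\tag{6}$$
For $b\le1$, this holds because the normalizing sum is at least $d^{1+u^2-3\vartheta}$. For $b>1$, compare $v$ with one value of field at least $1-\vartheta$.

**Lemma 3.** *Let $\vartheta\in\{\theta,\theta_1\}$. Fix $K\le d^{1-\gamma/2}$ trajectories. Select $J$ heat-bath steps, at most one for each trajectory and variable. Suppose that:*

- *each selected variable takes at most $d/3$ values altogether;*
- *at each selected step, at most $\vartheta\Delta/20$ constraints of its variable have all their other current literals occurring in earlier trajectories.*

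*Then all $J$ steps are $\vartheta$-poor with probability at most $\exp(-Jd^{\vartheta/4})$. This uses only the bits of entries in which a selected variable has a value that it never takes.*

## IV. The search forgets its starting point

In this section we show that the plain search leaves any small set of literals unless it is trapped, and that it is very unlikely to become trapped.

We pass to continuous time, in which each variable *rings* at rate one. The *timetable* consists of the ring times, their types (walk or heat-bath) and their parameters $b$. *Interval* $t$ is $(t,t+1]$, for integer $t$. A *level* is a power of two in $[x_0,1]$. Each level $a$ has three parameters, where $c_1\le\gamma/2$ is small:

| | $L(a)$ | $D(a)$ | $I(a)$ |
|---|---|---|---|
| $a\ge a_0$ | $\lceil4+\ln(1/a)\rceil$ | $d^{c_1}$ | $c_1a/L(a)$ |
| $a<a_0$ | $\lceil C_*\ln(1/a)\rceil$ | $a\,d^{1-\gamma/4}$ | $\gamma a/20$ |

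Note that $D(a)\ge d^{c_1}$ at every level. We work in the window $[-1,L(x_0)+1]$.

Let $N_t$ be the set of variables whose last ring in interval $t-1$ is a walk ring and which do not ring in interval $t$. During interval $t$ their values are constant, independent and uniform.

A timetable is *typical* if it satisfies the following conditions.

- **(T1)** For $x_0\le y\le1$, any set of at most $yn$ variables has at most $10yn\ln(e/y)$ rings in each interval.
- **(T2)** $|N_t|\ge\varepsilon n/8$ for all $t\ge0$.
- **(T3)** For each level $a\ge a_0$, all but $an/4$ variables ring in any $L(a)-1$ consecutive intervals.
- **(T4)** For each level $a<a_0$, take any $L+1$ consecutive intervals, where $L=L(a)$, and relabel them as $[0,L+1]$. Put $\nu=a^{-\theta_1/8}$ and, for integers $s$ and $t$,
$$\Gamma_j(t)=\max_{1\le s\le t}s^{-1}\,\#\{\text{rings of }j\text{ in }(t-s,t]\}.$$
  Call a variable *busy* if it has more than $\nu$ rings in $[0,L+1]$. Say that $i$ *pauses* at $t_0$ if $\Gamma_i(t_0)\le100$ and $i$ has exactly one ring in $(t_0-1,t_0+M]$, which is a walk ring before $t_0$. We require that:
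  - the busy variables have at most $\theta_1an/2$ rings in total;
  - $\sum_j\min(\Gamma_j(t),\nu)^2\le10n$ for each $t$;
  - all but $an/4$ variables pause at some integer $t_0\in[5L/6,L-M]$.

Appendix B shows that
$$\mathbb P(\text{the timetable is not typical})\le\exp(-c\,x_0n\ln(1/x_0)).\tag{7}$$
In this section and the next we fix a typical timetable. "Almost all instances" means all instances in $\mathcal G$ outside a set of probability $n^{O(1)}d^{-3n}$.

A heat-bath ring of $i$ in interval $t$, with $b>0$, is *locked* if
$$\max_v\big(g_{i,v}-g^{N_t}_{i,v}\big)>1-c_0 .$$
In words, some value has a high field without help from the constraints whose other variables were just randomized.

Let $\zeta$ be the first time at which, within one interval, more than $\delta n$ rings have been locked or more than $x_0n$ variables have held their planted value. For a set $\mathcal L$ of literals, let $U_t(\mathcal L)$ be the set of variables that hold a literal of $\mathcal L$ at some time in $[t,t+1]$ not later than $\zeta$. The run itself continues after $\zeta$.

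The instance *spreads at level $a$* if
$$\mathbb P\big(|U_t(\mathcal L)|>an\big)\le d^{-I(a)n}\tag{8}$$
for every starting assignment at any integer time $s\ge0$, every $t\ge s+L(a)$ in the window, and every $\mathcal L$ with $|\mathcal L|\le D(a)n$. By the Markov property it suffices to check $t=s+L(a)$.

Apply Lemma 3 with $K=1$ and $J=\lceil n/\ln n\rceil$ to variables with at most $\ln n$ rings in an interval. Take a union bound over the at most $d^{11n}$ trajectories in that interval and the $2^{10n}$ selections. For almost all instances we obtain:

**(R)** Along every trajectory, only $o(n)$ variables have a $\theta$-poor ring in a given interval.

**Proposition 1.** *Almost all instances spread at every level $a\ge a_0$.*

*Proof.* Put $y=c_3a/L(a)$, where $c_3\le1/8$ is small enough for Lemma 2(c). By (T3), it suffices to show that at most $4yn$ variables choose a literal of $\mathcal L$, up to time $\zeta$, in each of the intervals $s+1,\dots,s+L(a)$. Fix such an interval $t$. We distinguish four groups.

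First, at most $\delta n+1\le yn$ variables have a locked ring.

Second, consider the variables that hold their planted value, have a poor ring, or have more than $d^{2c_1}$ literals in $\mathcal L$. There are at most $x_0n+o(n)\le yn$ of them.

Third, consider the variables with a literal $\ell\in\mathcal L$ such that $g^{N_t}_\ell\ge c_0/2$. The values on $N_t$ were drawn after time $s$. By Lemma 2(c), this group exceeds $yn$ with probability at most $(e\,d^{c_1-c_2}/y)^{\lceil yn\rceil}$.

Fourth, consider an unlocked rich ring with $b>0$, at a variable outside the third group with at most $d^{2c_1}$ literals in $\mathcal L$. Every non-planted literal of $\mathcal L$ has field at most $1-c_0/2$ there. By (6) and $2uh-u^2\le h^2$, each is chosen with probability at most $d^{-c_0/2}$. This bound also holds at walk rings and when $b=0$. So more than $yn$ such choices occur with probability at most $2^{10n}d^{(2c_1-c_0/2)yn}$.

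For small $c_1$ these bounds give (8). ∎

**Proposition 2.** *For almost all instances the following holds. From every start at time $s$, the probability that $\zeta$ is caused by locked rings in interval $s+L(a_0)$ is at most $d^{-\delta^2n}$.*

*Proof.* Put $t=s+L(a_0)$. We apply (5) with $\pi=d^{-\delta^2n}$ and $K=\lceil5/\delta^2\rceil$ runs on $[s,t+1]$ from the same start. A run is fresh if $|U_t(\mathcal L)|\le a_0n$, where $\mathcal L$ is the set of literals held in earlier runs. By Proposition 1, a run fails to be fresh with probability at most $\pi/2$.

*Tests.* Take a fresh run with more than $\delta n$ locked rings in interval $t$, up to time $\zeta$. By (T1) they belong to at least $3a_0^{1.2}n$ variables. Let $B$ be the set of variables currently holding a literal of $\mathcal L$. The assignments on $B$ and on $B\cap N_t$ form histories of length at most $11a_0n\ln(e/a_0)$.

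At a locked ring of $i$ with witness value $v$, let $Z$ consist of the entries of $g_{i,v}$ for which $e\setminus i$ is contained in neither $N_t$ nor $B$. Write $W(Z)=\sum_{z\in Z}W_z$, so that $W(Z)=g-g^{N_t}-g^B+g^{B\cap N_t}$. By Lemmas 1(b) and 2(b), we can select $\lceil a_0^{1.2}n\rceil$ locked rings with
$$|Z|\le(1+\theta-f)\Delta,\qquad W(Z)\ge1-2c_0 .\tag{9}$$
We take them at distinct variables, each with at most $\ln n$ rings in the run, and call them *tests*. An entry in a test of run $\kappa$ contains a literal first held in run $\kappa$. So each entry lies in at most $k^2$ tests.

*Weights of trajectories.* We bound the probability that all $K$ runs have such tests by summing over trajectories. A value of a variable is *known* if it is planted or was held earlier in this or a previous run. There are four kinds of ring.

- Poor rings, and rings of variables with more than $\ln n$ rings, get weight $1$. By (R) and (T1) there are at most $\theta n$ per interval, each with $d$ possible outcomes.
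- Other walk rings get weight $1/d$.
- Other rings that choose a known value get weight $1$. They have $d^{o(1)}$ possible outcomes.
- The remaining rings choose a new value, and get the weight (6).

The product of the weights is a constant times $d^{2\sum_z\tau_zW_z}$. Here $0\le\tau_z\le1$, because an entry is weighted only when the last of its literals becomes known. By (3), each ring of the fourth kind contributes at most $d^{5\theta}$ after taking expectations and summing over its outcome. The sum over all trajectories and kinds is therefore at most $d^{70(L(a_0)+1)\theta Kn}$.

*Cost of the tests.* Bound the indicator of each test by $d^{2\lambda(W(Z)-1+2c_0)}$.

If its witness is held in some run, take $\lambda=f/(4k^2)$. There are $d^{o(1)}$ such witnesses. The total coefficient of any entry is at most $1+f/4$. By (3) and (9), the test multiplies the expectation by $d$ to a power at most
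$$2\lambda\big[(1+\theta)(1+f/4)(1+\theta-f)-1+2c_0\big]\le-\lambda f .$$

If its witness is never held, its entries occur in no weight and in no other test. Take $\lambda=1$. Summing over the witness gives a factor at most
$$d^{\,1+(1+\theta)(1+\theta-f)-2+4c_0}\le d^{-f/2}.$$

There are at most $2^{10Kn}$ ways to select the test rings. Since $\delta^2=a_0^{2.2}$ and $\theta$ is small, we obtain $\phi\le d^{-2\delta^2Kn}$. By (5), the bad instances for this start have probability at most $2^Kd^{-5n}$. Sum over the $d^n$ starts. ∎

## V. The search does not accumulate planted values

Proposition 1 controls only constant fractions of the variables. In this section we go down to the fraction $x_0$, which may be almost as small as $1/d$.

**Proposition 3.** *Almost all instances spread at every level.*

*Proof.* We use downward induction. Fix $a<a_0$, and let $a'$ be the least level with $a'\ge a^{4/5}$. Consider instances that spread at all levels $y\ge a'$. Put $L=L(a)$, relabel the starting time as $0$, and fix the start.

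By (T4), all but $an/2$ variables pause and are not busy. Let $A$ be a set of $\lceil an/2\rceil$ literals at distinct such variables. Let $E_A$ be the event that each of them is held at some time in $[L,L+1]$ not later than $\zeta$. We will show that
$$\mathbb P(E_A)\le\pi:=d^{-(1-\gamma/8)|A|}.\tag{10}$$
A set $\mathcal L$ of size at most $D(a)n$ contains at most $(2e\,d^{1-\gamma/4})^{|A|}$ such sets $A$, so (10) implies (8). To prove (10) we apply (5) with $K=\lceil200/(\gamma a)\rceil\le Cd^{1-\gamma}$ runs.

**Step 1: fresh runs.** Let $\mu(\ell)$ be the number of earlier runs that held $\ell$. For $\mu=1,2,4,\dots$ put $\mathcal L_\mu=\{\ell:\mu(\ell)\ge\mu\}$. Then
$$|\mathcal L_\mu|\le11K(L+1)n/\mu\le nd^{1-3\gamma/4}/\mu .$$
Let $y_\mu$ be the least level that is at least $\max(a',d^{-\gamma/2}/\mu)$. Let $\mu_*$ be the first $\mu$ with $y_\mu=a'$, so $\mu_*\le2/a'$.

We have $|\mathcal L_\mu|\le D(y_\mu)n$. This is immediate if $y_\mu<a_0$. Otherwise $a'\ge a_0$, and then $K$ and $L$ are bounded.

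Let $V_s$ be the set of literals held by the present run up to time $s$. Its size is at most $11(L+1)n\le d^{c_1}n$. Call the run fresh if, for all integers $5L/6\le t\le L$,
$$|U_t(\mathcal L_\mu)|\le y_\mu n\quad(\mu\le\mu_*),\qquad|U_t(V_{t-L(y)})|\le yn\quad(\text{levels }y\ge a').\tag{11}$$
For $y\ge a'$ we have $L(y)\le5L/6$ and $I(y)\ge2a$. By induction and the Markov property, a run fails to be fresh with probability at most $n^{O(1)}d^{-2an}\le\pi/2$.

**Step 2: most arrivals are clean.** Take a fresh run in $E_A$ and a literal $\ell=(i,v)\in A$. Fix a pause $t_0$ of $i$ as in (T4). The *arrival* of $\ell$ is the first ring of $i$ that chooses $v$, counting from the walk ring of the pause. It occurs no later than $\zeta$. If it is a heat-bath ring, it lies in an interval $t\ge t_0+M$, and $\ell$ has been absent since $t_0$.

At such an arrival, let $B$ be the set of variables currently holding a literal of $\mathcal L_{\mu_*}$. Let $Z$ consist of the entries of $g_\ell$ with $e\setminus i\not\subseteq B$. For an entry $z$ of a constraint $e$, let $\operatorname{mult}(z)$ count the earlier rings of non-busy variables of $e$ after which the assignment agreed with $z$. Rings in earlier runs are included.

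Walk arrivals are always called *clean*. A heat-bath arrival is *clean* if:

1. $h_\ell\le W(Z)+2\theta_1$;
2. $\sum_{z\in Z}\operatorname{mult}(z)\le\theta_2\Delta$;
3. at most $\theta_2\Delta$ constraints of $i$ have all their other current literals in $\mathcal L_1$.

We claim that all but $\theta_1|A|$ arrivals of the run are clean.

For condition 1, consider the assignments on $B$ during the intervals $t\ge5L/6$, up to time $\zeta$. By (11) and (T1) they form a history of length at most $a^{3/4}n$. So Lemma 2(b) gives $|g^B_\ell|\le\theta_1$ outside $Ca^{9/8}n$ variables. By Lemma 1(c) and the definition of $\zeta$, the last term of (2) is at most $\theta_1$ outside $Cx_0^2n$ variables per interval.

For conditions 2 and 3, fix an interval $t\ge5L/6$. The *age* of a literal is $t+1$ minus the integer part of the first time this run held it. Give a literal $\ell'$ of variable $j$ the weight
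$$\big(100+\min(\Gamma_j(t+1),\nu)\big)\,\mathrm{age}\;\mathbf 1_{\mathrm{age}\ge M}\;+\;k\nu\mu(\ell')\mathbf 1_{\mu(\ell')<\mu_*}\;+\;\mathbf 1_{\mu(\ell')\ge\mu_*}.\tag{12}$$
Let $w_j$ be the largest weight of a literal that $j$ holds in this interval up to time $\zeta$, rounded up. Then $w_j\le a^{-0.9}$.

For $z\in Z$ we have $\operatorname{mult}(z)\le\sum_{j\in e\setminus i}w_j$. To see this, consider earlier runs and the present run separately.

- Some literal $\ell'\ne\ell$ of $z$ has $\mu(\ell')<\mu_*$. Only runs that held $\ell'$ contribute, and each contributes at most $k\nu$ rings.
- In the present run, the assignment can have agreed with $z$ only before $t_0$. In that case every other literal of $z$ has age at least $M$. The variable $j$ of such a literal contributes at most $\min(\Gamma_j(t+1),\nu)$ times its age. The variable $i$ contributes at most $100$ times that age, because $\Gamma_i(t_0)\le100$.

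Every constraint counted in condition 3 also contains some $j\ne i$ with $w_j\ge1$. So both conditions hold if $\sum_{e\ni i}\sum_{j\in e\setminus i}w_j\le\theta_2\Delta$.

We now bound the average of $w_j$. By (11), the average over $j$ of the largest value of $\mathrm{age}^2\mathbf 1_{\mathrm{age}\ge M}$ is at most
$$\sum_{y\ge a':\ L(y)+1\ge M}2y\,(L(y)+1)^2\;+\;a'(L+1)^2 ,$$
where the sum is over levels. The terms with $y\ge a_0$ form the tail of a convergent series that does not involve $C_*$. Their sum is small when $M$ is large. The remaining terms are small when $a_0$ is small in terms of $C_*$. By Cauchy–Schwarz and (T4), the first term of (12) thus has arbitrarily small average.

By (11), the second term has average at most $4k\nu d^{-\gamma/2}\log_2\mu_*=o(1)$, and the third has average at most $a'$. So the average of $w_j$ is at most $\theta_2/(10k)$. Lemma 1(d) leaves at most $Ca^{1.1}n$ exceptional variables per interval.

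Altogether there are at most $C(L+1)a^{1.1}n\le\theta_1|A|$ exceptions. This proves the claim.

**Step 3: few clean arrivals are poor.** From here on, probabilities are over both the bits and the $K$ runs. Consider the event that at least $\theta_1K|A|$ clean heat-bath arrivals are $\theta_1$-poor.

Specify these rings, and specify the outcomes of all rings of the variables of $A$. There are at most $((\nu+1)d^\nu)^{K|A|}$ possibilities. Forcing these outcomes can only increase the probability of a trajectory that has them.

The forced runs never read an entry in which a variable of $A$ has a value that it never takes. So we may condition on their trajectories and apply Lemma 3, using condition 3. The event has probability at most
$$\big((\nu+1)d^\nu\big)^{K|A|}\exp\big(-\theta_1K|A|\,d^{\theta_1/4}\big)\le d^{-K|A|},$$
because $\nu\le Cd^{\theta_1/8}$.

**Step 4: the remaining arrivals are unlikely.** Otherwise at least $(1-2\theta_1)K|A|$ arrivals are clean and are either walk rings or $\theta_1$-rich. Mark these rings, and specify the outcomes of all rings of busy variables. There are at most $d^{2\theta_1K|A|}$ possibilities. Fix one of them.

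Order all rings run by run. Give a compatible trajectory the product of the following factors:

- $1$ at a ring of a busy variable;
- $1/d$ at a marked walk ring;
- $\mathbf 1_{\text{condition 2}}\;d^{\,2uW(Z)-1-u^2+7\theta_1}$ at a marked heat-bath ring;
- the true transition probability at every other ring.

By (6), this product bounds the probability of any trajectory in our event. Both $Z$ and condition 2 are determined by the earlier outcomes.

A heat-bath probability is $d^{2bh}$ divided by a normalizing sum that increases with every bit. For fixed outcomes, the product $F$ of any initial segment of the factors therefore has the form
$$F=d^{\,2\sum_z\tau_zW_z}\,F_0,\qquad0\le\tau_z\le\bar b\operatorname{mult}(z),$$
where $F_0$ is nonnegative and decreasing in the bits.

Harris's inequality [16] states that under a product measure an increasing and a decreasing function have nonpositive covariance. Apply it to the product measure tilted by $d^{2\sum\tau_zW_z}$. At a marked ring satisfying condition 2, it gives
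$$\mathbb E\big[F\,d^{2uW(Z)}\big]\le\mathbb E[F]\;d^{\,\sum_{z\in Z}(\psi(u+\tau_z)-\psi(\tau_z))}.$$
By (3) and the bound on $\psi''$, the exponent is at most
$$|Z|\,\psi(u)+\frac{\bar b\,\theta_2\Delta}{2pq\Delta}\le u^2+2\theta_1 .$$

Now follow the sum of $\mathbb E[F]$ over outcomes, one ring at a time. A marked ring multiplies it by at most $d^{-1+9\theta_1}$, and every other ring leaves it unchanged. Including Step 3, we obtain
$$\phi\le2d^{-(1-13\theta_1)K|A|}.$$

By (5), the instances violating (10) have probability at most $2^{K+1}d^{-\gamma K|A|/11}\le d^{-8n}$. There are $d^n$ starts and at most $(d+1)^n$ sets $A$. A union bound completes the induction. ∎

## VI. The hard phase

In this section we join the windows together. Put $L=L(x_0)$.

Apply Proposition 3 at level $x_0$ to the $n$ planted literals, and apply Proposition 2 to the last interval of the window. For each typical timetable, the following holds for all instances in $\mathcal G$ outside a set of probability $d^{-2n}$. From every assignment at time $0$,
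$$\mathbb P(\zeta\text{ lies in interval }L)\le d^{-\gamma x_0n/20}+d^{-\delta^2n}.\tag{13}$$

**Proof of the lower bound in Theorem 1.** Start the process at time $-L-1$ from a uniform assignment, and use plain steps with $b=0$ until time $0$. The assignment at time $0$ is then uniform, as required. Set $b_s=0$ after step $T$. Define $\zeta$ for the whole process from time $-L$ on.

No ring before time $0$ is locked. In each interval before time $0$, the variables hold their planted values independently, each with probability at most $2/d$. Hence
$$\mathbb P(\zeta\le0)\le L\big(2e/(x_0d)\big)^{x_0n}\le d^{-\gamma x_0n/2}.$$

Consider the plain search. For $t\ge0$, the event that $\zeta$ lies in interval $t$ implies the event in (13) for the window $[t-L-1,t+1]$. The rings in this window are independent of the instance and of the past. Their parameters $b$ depend on the past only through the step count, and at most $T+1$ counts need to be distinguished. By (7) and (13),
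$$\mathbb P(\mathcal G,\ \zeta\in(t,t+1])\le e^{-cx_0n\ln(1/x_0)}+(T+1)d^{-2n}+d^{-\gamma x_0n/20}+d^{-\delta^2n}.\tag{14}$$

In the focused search, only variables in violated constraints ring. We may use the plain rule whenever the overlap exceeds $x_0$, since this does not affect the claim. By Lemma 2(a), at most $Cn/r$ clocks are then switched off at any time. So the law of a window has density at most $\exp(C(L+2)n/r)$ relative to the plain search. As $1/r\le Cx_0^2$, this factor is absorbed in (14) when $r_0$ is large.

Sum over $t\le T$. Since $\ln(1/x_0)\ge\ln r/(2k-2)$, a small enough $c$ in the definition of $T$ gives $\mathbb P(\mathcal G,\ \zeta\le T)\le T^{-3}$.

Before $\zeta$, steps occur at rate at least $n/2$. So the probability that $\zeta>T$ but fewer than $T$ steps occur by time $T$ is at most $e^{-T}$. Before $\zeta$ the overlap is at most $x_0\le x_*$, and by Lemma 2(a) no such assignment is a solution. Markov's inequality gives the statement for typical instances. ∎

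For Theorem 2 we couple the two models. Given an RD instance, add or remove uniformly chosen non-planted tuples in each constraint to obtain an RB instance. Each entry changes with probability $O(d^{-k/2})$, independently for different constraints. The next lemma is proved in Appendix A.

**Lemma 4.** *Fix $r\ge r_0$ and $0<\xi<1$. W.h.p., in every assignment all but $o(n)$ variables have the following property. Each value of least energy, in either instance, has probability at least $d^{-\xi}$ in the heat-bath step with $b=2$ on the RD instance.*

**Proof of Theorem 2.** Take $\bar b=2$ and $\gamma=1/2$, and define $\zeta$ using the RD instance. As above, Lemma 2(a) reduces the estimate for a window to the plain version of WMCH. Its timetable still satisfies (7).

Rings of variables that are exceptional in Lemma 4 occur at rate $o(n)$. So a window contains at most $\xi n$ of them, except with probability $e^{-\omega(n)}$. Even at these rings, every value has heat-bath probability at least $d^{-C'}$, where $C'$ depends on $r$.

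Consider trajectories with a typical timetable and at most $\xi n$ exceptional rings. Under WMCH their probability is at most $d^{(10(L+2)+C')\xi n}$ times their probability under the search with $b=2$. This factor multiplies only the last three terms of (14). Since $x_0$ and $L$ are now constants, those terms absorb it when $\xi$ is small. Thus each window fails with probability $e^{-\Omega(n)}$, and the proof ends as before. ∎

## VII. The easy phase and the phase diagram

In this section we show that the valley guides the search once the overlap is a large multiple of $x_*$. We assume only $r\ge r_0$.

Call a variable $i$ *guided* if $h_{i,S_i}\ge h_{i,v}+\bar b$ for all $v\ne S_i$. A heat-bath step with $b\ge1/\bar b$ gives a guided variable its planted value with probability at least $1-1/d$.

**Lemma 5.** *There is $C_1$ such that w.h.p. the following holds, with $n_1=\max(C_1x_*n,\ln n)$. If $|Q(\sigma)|\ge n_1$ and $w=n-|Q(\sigma)|$, then all but $w/10$ variables are guided.*

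*Proof.* The planted entries contribute $p\deg_{Q(\sigma)}(i)/\Lambda$ to $h_{i,S_i}$. By Lemma 1(b), this is at least $\xi+\bar b$ for all but $w/20$ variables, where $\xi\to\infty$ as $C_1\to\infty$.

If such a variable is not guided, then for some $v$ a sum of at most $3\Delta$ terms $\pm W_z$ exceeds $\xi$. By (4), this happens for $j=\lfloor w/20\rfloor+1$ given variables and values with probability at most $d^{-c\xi^2j}$. There are at most $(nd)^{w+j}$ choices of $\sigma$ and of these variables and values. For large $\xi$ the sum over $w$ is $o(1)$. ∎

**Proof of the upper bounds in Theorem 1.** Suppose $n_1\le|Q|\le(1-\varepsilon)n/4$. In one plain step, $|Q|$ changes by at most one, and its expected change is at least
$$0.8(1-\varepsilon)\frac wn-\varepsilon\frac{|Q|}{n}-\frac2d\ge\frac{1-\varepsilon}{4}.$$
A guided variable with a wrong value lies in a violated constraint, so the bound also holds for the focused search. By Azuma's inequality, from $|Q|\ge2n_1$ the search w.h.p. reaches overlap $(1-\varepsilon)/4$ within $Cn$ steps.

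In case (b), the start w.h.p. has $|Q|\ge n/(2d)\ge2n_1$, which proves the claim.

In case (a), an assignment with $|Q|<2n_1$ violates some constraint, and that constraint contains a wrong variable. So from any such assignment, walk steps raise $|Q|$ to $2n_1$ within $\lceil2n_1\rceil$ steps with probability at least $(\varepsilon/(nd))^{\lceil2n_1\rceil}$. Repeated attempts give $\ln\tau\le Cx_*n\ln n$ w.h.p.

Finally, consider min-conflicts without walk steps. By Lemma 5, a decrease of $w$ is at least nine times as likely as an increase. So w.h.p. $|Q|$ stays above $n_1$. While it does, each step multiplies the expectation of $w$ by at most $1-0.8/n$. Hence w.h.p. $w=0$ after $2n\ln n$ steps. ∎

**Counting tuples.** For each literal, count the allowed entries that contain it. For a variable of degree $\Delta_i$, this is a sum of $\Delta_id^{k-1}$ independent bits, and the mean is larger by $p\Delta_i$ for the planted value. By Hoeffding's inequality, a deviation of $p\Delta_i/2$ has probability at most $2\exp(-p^2\Delta_i/(2d^{k-1}))$. So for $r\ge Cd^{k-1}$, taking the largest count at each variable gives $S$ w.h.p.

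For model RD with $\alpha<1$ and the searches of Theorem 1, the phase diagram is as follows.

| Density | Counting tuples | Local search |
|---|---|---|
| constant $r\ge r_0$ | no guarantee | $\Omega(n)\le\ln\tau\le O(n\ln n)$ |
| $r=n^\rho$, $\;0<\rho\le(k-1)\alpha$ | no guarantee | $\ln\tau=\Theta(n^{1-\rho/(2k-2)}\ln n)$ |
| $r=n^\rho$, $\;(k-1)\alpha<\rho<(2k-2)\alpha$ | finds $S$ | $\ln\tau=\Theta(n^{1-\rho/(2k-2)}\ln n)$ |
| $r=n^\rho$, $\;\rho>(2k-2)\alpha$ | finds $S$ | $\tau=O(n)$ |

The transition is discontinuous. The limit of $\ln\ln\tau/\ln n$ decreases to $1-\alpha$ and then jumps to $0$.

## VIII. Conclusion

No large constant density makes the planted RB model easy for WMCH with a fixed positive walk probability. For heat-bath search with random walk on model RD, with $\alpha<1$ and inverse temperature of order $r^{-1/2}$, the hard/easy transition lies at $r=d^{2k-2+o(1)}$. This is the square of the density at which counting tuples is shown to succeed. A run of length $T$ succeeds with probability at most $1/T$, so independent restarts do not move the transition. The WMCH experiments of [5] have $d\approx16$, too small to separate these scales.

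Several cases remain open. For growing $r$ we have not treated zero temperature or the fixed-size tables of model RB. Our lower bounds need $\varepsilon>0$, so they do not cover simulated annealing without walk steps. For constant $r$, our two bounds on $\ln\tau$ differ by a factor $\ln n$.

## Appendix A: Estimates for the instance

We use Chernoff's bounds in the following form. A sum of independent variables in $[0,h]$ with mean $\mu$ exceeds $x\ge e^2\mu$ with probability at most $e^{-x/h}$. It falls below $2\mu/3$ with probability at most $e^{-\mu/(18h)}$.

**Proof of Lemma 1.** Part (a) follows from binomial concentration, since $\Delta\ge r\ln n$.

For sets $B$ and $Y$, the sum $\sum_{i\in Y}\deg_B(i)$ has $m$ independent terms in $[0,k]$. Its mean is at most $(1+o(1))|Y|\Delta(|B|/n)^{k-1}$, with asymptotic equality when $|B|\ge\ln n$.

In (b), a given set $Y$ consists of exceptions with probability at most $\exp(-c|Y|\sqrt r\ln n)$. There are at most $n^{n-|B|+|Y|}$ pairs $(B,Y)$ of the given sizes. A union bound proves (b).

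For (c), a union bound shows that w.h.p., for all $B$ and nonempty $Y$,
$$\sum_{i\in Y}\deg_B(i)\le\max\big(10|Y|\Delta(|B|/n)^{k-1},\ 3k(|B|+|Y|)\ln n\big).$$
Take $Y$ to be the set of exceptions.

For (d), there are at most $(2n+2)^n$ pairs $(w,Y)$, and each constraint contributes at most $k^2w_{\max}$. So w.h.p. the weighted sum over $i\in Y$ is always at most $\max(10k|Y|\Delta\bar w,\ 3k^2w_{\max}n\ln n)$, where $\bar w$ is the average weight. Again take $Y$ to be the set of exceptions. ∎

**Proof of Lemma 2.** (a) By Lemma 1(c), all but $Cn/r$ variables have $\deg_{Q(\sigma)}(i)\le\Delta/4$. If $j$ of these lie in no violated constraint, then at least $j\Delta/(2k)$ given non-planted entries, in distinct constraints, are allowed. In either model this has probability at most $q^{j\Delta/(2k)}$. Take a union bound over the $(2d)^n$ choices.

(b) Apply Lemma 1(c) to the union of the domains, with $\lambda=\Delta\sqrt y$. All but $Cy^{5/2}n$ variables then have at most $\Delta\sqrt y$ terms in their sums. For $j$ of these variables, choose a value, a sign and a position in the history. Together with the history, there are at most $d^{C(yn+j)}$ choices. By (4), each choice violates the claim with probability at most $d^{-cj/\sqrt y}$. Take $j$ to be the least integer above a large multiple of $y^{3/2}n$.

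(c) Assume (b), and apply (5) with $\pi=d^{-c_2|A|}$ and a large constant number $K$ of draws on $N$. Let $B$ be the set of variables whose value repeats one from an earlier draw. The draw is fresh if $|B|\le yn$. For $c_2\le1/2$, this fails with probability at most $2^n(K/d)^{yn}\le\pi/2$.

In a fresh draw in the event, (b) shows that at least half of the literals of $A$ have $g^N_\ell-g^B_\ell\ge c_0/4$. For one literal, these sums use different entries in different draws. So (4) gives $\phi\le2^{K|A|}d^{-cK|A|}$. Take $c_2\le c/2$, and take $K$ large enough for a union bound over the $(2d+2)^n$ pairs $(N,A)$. ∎

**Proof of Lemma 3.** Fix a selected variable $i$, and let $J_i\le K$ be its number of selected steps. At least $d/2$ values $v\ne S_i$ are never taken by $i$. The entries belonging to different such pairs $(i,v)$ are disjoint.

At the selected step of trajectory $\kappa$, split $g_{i,v}$ into an old part and a new part. The old part consists of the entries used at selected steps of $i$ in earlier trajectories. The new parts are disjoint, and each has at least $(1-\vartheta/10)\Delta$ terms.

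Let $\pi_\kappa$ be the probability that the new part is at least $x=\max(u_\kappa-\vartheta/2,0)$. Summing Stirling's estimate over $\lceil\sqrt\Delta\rceil$ consecutive binomial probabilities gives $\pi_\kappa\ge d^{-(1+\vartheta/5)x^2-o(1)}$ for $r\ge r_0$. Hence
$$\pi_\kappa\ge\max\big(d^{-u_\kappa^2-\vartheta/2},\ d^{-1+\vartheta/3}\big).$$
The old part is independent of the new part and has variance $O(1/\ln d)$. So it is at least $-\vartheta/2$ with probability at least $1/2$.

Let $Y_v$ count the selected steps of $i$ at which both events hold, and put $\pi=\sum_\kappa\pi_\kappa$. Then $\mathbb EY_v\ge\pi/2$ and $\mathbb EY_v^2\le\pi+\pi^2$. For independent nonnegative variables, Maurer's inequality [18] states that
$$\mathbb P\Big(\sum Y_v\le\tfrac12\sum\mathbb EY_v\Big)\le\exp\Big(-\frac{(\sum\mathbb EY_v)^2}{8\sum\mathbb EY_v^2}\Big).$$
If all $J_i$ steps are poor, then $\sum Y_v\le d^{1-\vartheta/2}\pi$, which is less than half of the mean. This has probability at most $\exp(-d\min(\pi,1)/128)\le\exp(-J_id^{\vartheta/4})$. Multiply over $i$. ∎

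**Proof of Lemma 4.** Fix $\sigma$. The fields $h_{i,v}$ with $v\notin\{\sigma_i,S_i\}$ are independent. For a given $i$ they have a rescaled binomial law $\omega$, on $O(\ln n)$ points with spacing $1/\Lambda$.

Let $x$ be the largest point with $\omega(x)\ge d^{\xi/4-1}$. By (3), $x\le1.1$. For points $x'<x''\le1.2$, the ratio of binomial probabilities gives $\omega(x')\le\omega(x'')\,d^{3(x''-x')}$. Comparing with the point just above $x$, we see that $\sum_v\min(1,d^{4(h_{i,v}-x)})$ has mean $O(d^{\xi/4}\ln n)$.

Except with probability $2\exp(-d^{\xi/4}/2)$, this sum is at most $d^{\xi/3}$ and some field equals $x$. In that case
$$\sum_{v\in[d]}d^{\,4(h_{i,v}-\max_{v'}h_{i,v'})}\le d^{\xi/2}.$$
A union bound over $\sigma$ and over sets of variables leaves only $o(n)$ exceptions.

Next, suppose that $j$ variables each have a value for which the coupling changes more than $\sqrt{\ln n}$ of the relevant entries. Then at least $j\sqrt{\ln n}/k$ of at most $2j\Delta$ constraints change one of at most $k$ specified entries. As $\Delta=O(\ln n)$, this has probability at most $d^{-j\sqrt{\ln n}/(2k)}$. A union bound over $\sigma$ and the values gives $j=o(n)$.

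At every remaining variable, a value of least energy in either instance has field within $2\sqrt{\ln n}/\Lambda=o(1)$ of the maximum. Its heat-bath probability is therefore at least $d^{-\xi}$. ∎

## Appendix B: Typical timetables

Here we prove (7). The clocks are independent and there are polynomially many conditions, so it suffices to bound each one.

For (T1), a union bound over sets and the Poisson tail give failure probability $\exp(-cyn\ln(e/y))$.

In (T2), each variable lies in $N_t$ with probability $\varepsilon(1-e^{-1})e^{-1}>\varepsilon/5$. In (T3), a variable fails to ring with probability at most $a/20$. Both conditions fail with probability at most $e^{-ca_0n}$, which suffices for large $r_0$.

For (T4), let $R$ be the number of rings of one variable, a Poisson variable of mean $L+1$. For small $a_0$ we have $\sqrt\nu\ge2e(L+1)$, so
$$\mathbb E\,\nu^{R\mathbf 1_{R>\nu}/2}\le1+2^{1-\nu}.$$
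By Markov's inequality, the bound on busy rings fails with probability at most $\exp(-can\ln(1/a))$.

Doob's inequality for the reverse martingale of averages gives $\mathbb E\,\Gamma_j(t)^2\le8$. By Hoeffding's inequality, the second requirement fails with probability at most $\exp(-8n/\nu^4)$.

It remains to find the pauses. Except with probability $e^{-L}$ we have $R\le8(L+1)$. The integer times with $\Gamma_i(t)>100$ can be covered, from right to left, by disjoint stretches with more than $100$ rings per unit time. So there are at most $R/100$ such times. This leaves at least $L/20$ times in $[5L/6,L-M-1]$ with $\Gamma_i(t)\le100$.

At each of these times, given the past, a pause occurs at $t+1$ with probability at least $\varepsilon e^{-M-1}$. This gives at least $L/(20(M+1))$ disjoint trials. For large $C_*$, a variable therefore has no pause with probability at most $a^2$. More than $an/4$ variables have none with probability at most $(4ea)^{an/4}$.

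Since $x_0\le a<a_0$, these bounds give (7). ∎
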